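# How Much of the Data Does DP-SGD with Adaptive Clipping Fit?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive clipping sets the threshold of DP-SGD to the $p$-th quantile of the per-example gradient norms. Existing examples of its bias rely on data that no model can fit. We ask what the method does when the model can interpolate. For overparameterized least squares with nearly orthogonal features and small steps, the answer is governed by one explicit number $\mu>p$, which depends only on $p$ and the noise level. If $\mu<1$, the threshold collapses and the iterates converge. The limit interpolates, asymptotically, exactly a fraction $\mu$ of the examples and leaves errors of constant order on the rest. If $\mu>1$, the iterates diverge exponentially. Since $\mu$ increases with the noise, more privacy noise makes the method interpolate *more* examples. We prove this for exact and approximate quantiles, and for the private geometric update of the threshold.

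## 1 Introduction

Modern models often have enough parameters to fit their training sets, and Stochastic Gradient Descent (SGD) is good at finding such fits. Its differentially private version, DP-SGD, clips each per-example gradient at a threshold $\tau$ and adds Gaussian noise proportional to $\tau$ (Abadi et al., 2016). Clipping biases the method when examples pull in different directions (Koloskova et al., 2023). For a fixed threshold, overparameterization can remove this bias (Lobanov and Koloskova, 2026).

**Adaptive clipping.** To avoid tuning $\tau$, Andrew et al. (2021) let it track a quantile of the gradient norms. Merad and Gaïffas (2024) analyzed quantile clipping as a robust method. Shulgin and Richtárik (2024) gave non-convex guarantees for it and for its noisy version, DP-QC-SGD, and found a bias resembling that of a fixed threshold. These analyses need uniformly bounded noise moments or strong convexity. Overparameterized least squares has neither.

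The closest work to ours is by Zhao et al. (2026). In experiments and in a noiseless mean estimation example, they observe that the threshold can shrink to zero once a majority of the data is well fitted. Shulgin (2026, Section 4.3.4) gives related one-dimensional examples. These works do not determine whether the collapse survives the privacy noise, or how much of the data is learned before it stops training.

We answer both questions in a setting where the examples do not conflict at all. We find the critical noise level that separates collapse from divergence, and the fraction of examples interpolated below it. On neither side does the method reach zero loss.

**Related techniques.** The link between clipping and the Huber loss appears in Song et al. (2021), and Marshall et al. (2024) describe clipped SGD on least squares by a diffusion. Our result is analogous to mass quantization in the Keller–Segel model, where a collapse captures exactly a critical mass (Suzuki, 2005; Fournier and Tardy, 2021). Comparison arguments are classical there (Jäger and Luckhaus, 1992), although we use none of these theorems. Our reduction to a single residual adapts the pathwise approach to mean-field limits of Tanaka (1984) and Coghi et al. (2020).

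## 2 Problem and Assumptions

We consider
$$
\min_{x\in\mathbb R^d}\Big[f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big],\qquad f_i(x)=\tfrac12(\langle a_i,x\rangle-y_i)^2,\quad \|a_i\|=1 .
$$
Let $K_{ij}=\langle a_i,a_j\rangle$. The residuals at $x^t$ are $r_i^t=\langle a_i,x^t\rangle-y_i$, so $\|\nabla f_i(x^t)\|=|r_i^t|$. We write $|r|_{(j)}$ for the $j$-th smallest of $|r_1|,\dots,|r_n|$.

With step size $\gamma$ and batch size $B\le n$, the update of DP-QC-SGD is
$$
x^{t+1}=x^t-\gamma\Big(\frac1B\sum_{j=1}^B g_j^t+z^t\Big),\qquad g_j^t=\min\Big\{1,\frac{\tau_t}{\|\nabla f_{\xi_j^t}(x^t)\|}\Big\}\nabla f_{\xi^t_j}(x^t). \tag{1}
$$
The indices $\xi_j^t$ are independent and uniform, and $z^t\sim\mathcal N(0,\tau_t^2\sigma_{\rm DP}^2I)$. Define the per-example step size and the noise level by
$$
\eta:=\gamma/n,\qquad \theta:=\gamma n\sigma_{\rm DP}^2 .
$$
We fix $p\in(0,1)$ and $\theta>0$. A single small parameter $\kappa\le 1/2$ controls our assumptions.

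**Assumption 1 (Regime).** $\|K-I\|_{\rm op}\le\kappa$, $\ \gamma/B\le\kappa$, and $n\ge1/\kappa$.

In particular $\eta\le\kappa$, and $\min f=0$ for all labels. For independent uniform unit vectors $a_i$, the first condition holds with high probability once $d\ge Cn/\kappa^2$ (Vershynin, 2012, Theorem 5.58).

**Assumption 2 (Quantile).** There are integers $k\le k'$ in $[(p-\kappa)n,(p+\kappa)n]$ such that $|r^0|_{(k)}>0$ and
$$|r^t|_{(k)}\le\tau_t\le|r^t|_{(k')}\quad\text{for all }t.$$
Within this range, $\tau_t$ may depend arbitrarily on the past.

The exact quantile is the case $k=k'=\lceil pn\rceil$. We denote by $R_t$ the average of the $k$ smallest $|r_i^t|$.

Constants never depend on $n,d,\gamma,B$, the data, or the choice of thresholds in Assumption 2. The symbol $o(1)$ denotes a quantity that tends to zero with $\kappa$, uniformly in all of these.

## 3 Quantile Clipping under Interpolation

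### 3.1 Preliminaries

We follow the method with two clocks,
$$
s_t=\eta\sum_{u<t}\tau_u^2,\qquad c_t=\eta\sum_{u<t}\tau_u .
$$
The noise added to a residual accumulates variance $\theta s_t$. A residual that stays clipped drifts toward zero by about $c_t$.

Let $\psi(u)=\max\{-1,\min\{u,1\}\}$ and $b(u,\tau)=\psi(u/\tau)/\tau$. A *schedule* is a measurable function $\tau:[0,\bar s)\to(0,\infty)$ that is locally bounded away from zero. To a schedule we attach the scalar diffusion
$$
Y(s)=Y_0-\int_0^s b(Y(u),\tau(u))\,du+w(s), \tag{2}
$$
where $w$ is a Brownian motion with variance $\theta$ per unit time. Put $c(s)=\int_0^s du/\tau(u)$. If $\bar s$ and $c(\bar s)$ are finite, $Y$ extends continuously to $\bar s$.

A run of (1) produces the schedule $\tau(s)=\tau_t$ on $[s_t,s_{t+1})$, for which $c(s_t)=c_t$. Freeze this schedule, and let $Y^i$ solve (2) from $r_i^0$ with a fresh Brownian motion, whose law is denoted by $\mathbb P'$. For $S\subseteq[n]$, define
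$$
\widehat F^S_t(v)=\frac1n\#\{i\in S:|r_i^t|\le v\},\qquad F^S_t(v)=\frac1n\sum_{i\in S}\mathbb P'(|Y^i(s_t)|\le v).
$$
Let $\mathcal T_A=\{t\in\{0,1,\dots,\infty\}:s_t\le A,\ c_t\le A\}$. When $\infty\in\mathcal T_A$, the limit $r^\infty$ exists (Appendix A).

**Lemma 1 (Frozen thresholds).** Suppose Assumption 1 holds and the thresholds are any positive adapted sequence. Fix $A\ge1$, $\beta\in(0,1]$ and $S$. With probability $1-o(1)$, for all $t\in\mathcal T_A$ and $v\in[0,A]$,
$$
\widehat F_t^S(v)\le F_t^S(v+\beta)+\beta,\qquad F_t^S(v)\le\widehat F_t^S(v+\beta)+\beta .
$$

Let $h(u)=\int_0^u\psi$ be the Huber function. For a constant schedule, $Y/\tau$ has the stationary law $\Pi$ with density proportional to $e^{-2h(u)/\theta}$. Write $\Pi(v)=\Pi([-v,v])$. The key quantity is
$$
\boxed{\ \mu:=\frac{p}{\Pi(1)}=p\left(1+\frac{\theta}{2\int_0^1e^{(1-u^2)/\theta}\,du}\right).\ } \tag{3}
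$$
If a fraction $\mu$ of the examples is in equilibrium around zero, then exactly a fraction $p$ is unclipped, whatever the value of $\tau$.

### 3.2 Convergence analysis

The next two lemmas show that a larger group drives the threshold to zero, while a smaller group drives it up. Both hold under Assumptions 1 and 2 for sufficiently small $\kappa$.

**Lemma 2 (Collapse).** For $\mu<\mu'<1$ there is a constant $C_0$ such that
$$\mathbb E\big[c_\infty+\sqrt{s_\infty}\big]\le C_0\,|r^0|_{(\lceil\mu'n\rceil)}.$$

**Lemma 3 (Expansion).** For $0<\mu_0<\mu$ there is $\alpha>0$ with the following property. Let $|S|\le\mu_0n$. Almost surely on the event that $|r_i^t|>\tau_t$ for all $i\notin S$ and all $t$, we have $\tau_t\ge e^{2\alpha\eta t}$ for all large $t$.

A collapse could still capture more than the critical fraction. The following inequality rules this out. Mass present at a given scale near the end of training leaves a fixed share behind at that scale, so excess mass cannot persist over many scales.

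**Lemma 4 (Mass left behind).** For $\Gamma\ge1$ and $\iota>0$ there are $M\ge2$ and $q_0>0$ with the following property. Suppose a schedule on $[0,\bar s)$, a level $v>0$ and a time $s'\in[v^2,\bar s)$ satisfy $c(\bar s)-c(s')\le\Gamma v$ and $\bar s-s'\le\Gamma^2v^2$. Then, for every $Y_0$,
$$
\mathbb P(|Y(s')|>v/2)\le\mathbb P(|Y(\bar s)|\ge v)+\iota+q_0^{-1}\,\mathbb P(v\le|Y(\bar s)|<Mv).
$$

Together, these lemmas give our main result.

**Theorem 1 (Critical fraction).** Suppose Assumptions 1 and 2 hold.

**(i)** Let $\mu<1$, $0<\epsilon<\min\{\mu,1-\mu\}$ and $\Lambda\ge1$. Put $Q=|r^0|_{(\lceil(\mu+\epsilon)n\rceil)}$. There are $\kappa_0,C,\varrho>0$, depending only on $(p,\theta,\epsilon,\Lambda)$, such that for $\kappa\le\kappa_0$:

- **(a)** $\mathbb E\sum_t\eta\tau_t\le CQ$, and $x^t$ converges almost surely.
- **(b)** Almost surely, $r_i^\infty=0$ for at least $(\mu-\epsilon)n$ examples.
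- **(c)** If $Q\le\Lambda R_0$, then with probability at least $1-\epsilon$, at most $(\mu+\epsilon)n$ examples satisfy $|r_i^\infty|\le\varrho R_0$.

**(ii)** Let $\mu>1$. There are $\kappa_0,\alpha>0$, depending only on $(p,\theta)$, such that for $\kappa\le\kappa_0$, almost surely $\min_i|r_i^t|\ge e^{\alpha\eta t}$ for all large $t$.

The condition $Q\le\Lambda R_0$ says that the bulk of the initial residuals has a common order of magnitude. In the following setting, the law of large numbers bounds $Q$ above and $R_0$ below by positive constants, with probability tending to one.

**Corollary 1 (Random data).** Let the $a_i$ be independent and uniform on the sphere, let the $y_i$ be independent draws from a fixed atomless law, and let $x^0=0$. Use the exact quantile. Suppose $\mu<1$, $n\to\infty$, $d/n\to\infty$ and $\gamma/B\to0$. Then
$$\tfrac1n\#\{i:f_i(x^\infty)=0\}\to\mu\quad\text{in probability},$$
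and $f(x^\infty)$ is bounded away from zero in probability.

By (3), $\mu$ increases strictly from $p$ to $\infty$ with $\theta$. For median clipping the values are:

| $\theta$ | $\to0$ | $0.5$ | $1$ | $2$ | above $\approx2.60$ |
|---|---|---|---|---|---|
| interpolated fraction | $0.500$ | $0.528$ | $0.623$ | $0.854$ | divergence |

Noise helps because it pushes some well-fitted examples above the threshold. The quantile then cannot collapse until further examples have joined them. Since $\theta$ is proportional to $\gamma$, a smaller step size *reduces* the fitted fraction. In contrast, the bias term of Shulgin and Richtárik (2024) involves neither $\gamma$ nor $\sigma_{\rm DP}$.

### 3.3 Comparison to fixed clipping

For $\tau_t\equiv\tau$, a standard calculation applies. Let $V_t=(r^t)^\top K^{-1}r^t$. Expanding the square and using $u\psi(u/\tau)\ge|u|-\tau/4$ gives
$$\mathbb E[V_{t+1}\mid x^t]\le V_t-2\eta\tau\|r^t\|_1+\eta n\tau^2(\tfrac12+\theta+3\kappa).$$
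Therefore
$$
\frac1T\sum_{t<T}\mathbb E\frac{\|r^t\|_1}{n}\le\frac{\|r^0\|^2}{\gamma\tau T}+\Big(1+\frac\theta2\Big)\tau .
$$
A small fixed threshold thus makes the average residual small at every noise level. Both failures in Theorem 1 are caused by adaptivity.

### 3.4 Bias due to clipping

The collapse can be computed explicitly when there is no randomness.

**Example 1.** Let $K=I$, $\sigma_{\rm DP}=0$ and $\eta<1$. Average the clipped gradients over the full data set, with $\tau_t=|r^t|_{(k)}$. The map $v\mapsto v-\eta\min\{v,\tau\}$ is increasing, so the residuals keep their ranks. Hence $\tau_t=(1-\eta)^t\tau_0$ and $|r_i^\infty|=(|r_i^0|-\tau_0)_+$. Started at zero, the method interpolates the labels truncated to $[-\tau_0,\tau_0]$.

## 4 Differentially Private Extension

An exact quantile is not private. Andrew et al. (2021) instead update the threshold from a noisy count:
$$
\tau_{t+1}=\tau_t\,e^{-\nu\eta(\hat p_t-p)},\qquad \hat p_t=\frac1B\sum_{j=1}^B\mathbf 1\{|r^t_{\xi_j^t}|\le\tau_t\}+\mathcal N(0,\sigma_{\rm c}^2). \tag{4}
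$$
We write the learning rate of the threshold as $\nu\eta$, with $\nu>0$ fixed, and allow any $\sigma_{\rm c}\in[0,1]$.

**Theorem 2 (Private threshold).** Replace Assumption 2 by (4), with $\tau_0>0$. Then Theorem 1 holds with $R_0$ replaced by $\tau_0$ and $Q$ replaced by $\max\{Q,\tau_0\}$. The constants may also depend on $\nu$.

The critical fraction depends on neither $\nu$ nor $\sigma_{\rm c}$. Exact interpolation does not contradict privacy: the theorem concerns $t\to\infty$ at a fixed noise level, where the privacy budget grows without bound.

## 5 Conclusion and Future Directions

On nearly orthogonal least squares, DP-SGD with quantile clipping either stops after interpolating the fraction (3) of the data or diverges. This separates it from fixed clipping and gives theoretical support to the lower bound on the threshold proposed by Zhao et al. (2026).

Our constants are not explicit, and the boundary case $\mu=1$ is open. We also do not cover strongly correlated features, threshold learning rates of order one, or variants that divide the update by $\tau_t$.

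## References

- M. Abadi et al. Deep learning with differential privacy. *CCS*, 2016.
- G. Andrew, O. Thakkar, H. B. McMahan, S. Ramaswamy. Differentially private learning with adaptive clipping. *NeurIPS*, 2021.
- M. Coghi, J.-D. Deuschel, P. Friz, M. Maurelli. Pathwise McKean–Vlasov theory with additive noise. *Ann. Appl. Probab.*, 2020.
- N. Fournier, Y. Tardy. Collisions of the supercritical Keller–Segel particle system. arXiv:2110.08490, 2021.
- W. Jäger, S. Luckhaus. On explosions of solutions to a system of partial differential equations modelling chemotaxis. *Trans. AMS*, 1992.
- A. Koloskova, H. Hendrikx, S. Stich. Revisiting gradient clipping: stochastic bias and tight convergence guarantees. *ICML*, 2023.
- A. Lobanov, A. Koloskova. Avoiding bias in clipped SGD for overparameterized models under generalized smoothness. arXiv:2605.14800, 2026.
- N. Marshall, K. L. Xiao, A. Agarwala, E. Paquette. To clip or not to clip: the dynamics of SGD with gradient clipping in high-dimensions. arXiv:2406.11733, 2024.
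- I. Merad, S. Gaïffas. Robust stochastic optimization via gradient quantile clipping. *TMLR*, 2024.
- E. Shulgin. Understanding practical optimization in machine learning. arXiv:2610.35209, 2026.
- E. Shulgin, P. Richtárik. On the convergence of DP-SGD with adaptive clipping. arXiv:2412.19916, 2024.
- S. Song, T. Steinke, O. Thakkar, A. Thakurta. Evading the curse of dimensionality in unconstrained private GLMs. *AISTATS*, 2021.
- T. Suzuki. *Free Energy and Self-Interacting Particles*. Birkhäuser, 2005.
- H. Tanaka. Limit theorems for certain diffusion processes with interaction. In *Stochastic Analysis*, North-Holland, 1984.
- R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge, 2012.
- L. Zhao, A. Rehn, M. Heikkilä, R. Tajeddine, A. Honkela. Mitigating disparate impact of differentially private learning through bounded adaptive clipping. *TMLR*, 2026.

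# Appendix

## A Basic and Auxiliary Facts

We write $\mathbb E_t,\mathbb P_t$ for conditioning on the history up to $(x^t,\tau_t)$, and set $\Delta s_t=\eta\tau_t^2$, $\Delta c_t=\eta\tau_t$. Given this history and the batch, each $r_i^{t+1}$ is Gaussian with variance $\theta\Delta s_t$. Thus all thresholds are positive almost surely.

Multiplying residuals and thresholds by $v>0$ gives another valid run, with clocks $v^2s_t$ and $vc_t$. A run restarted at a finite stopping time is, conditionally on the past, also a valid run.

Let $W$ be a standard Brownian motion in $\mathbb R^d$, independent of all other randomness. By the strong Markov property, we may take
$$-\gamma z^t=\sqrt\theta\,(W(s_{t+1})-W(s_t)).$$
In particular, $x^t$ converges whenever $c_\infty,s_\infty<\infty$. Put $w_i=\sqrt\theta\langle a_i,W\rangle$.

**Fact 1.** Let $Y$ solve (2) with $w$ replaced by a continuous path $\omega$ starting at zero. For $s'<s$, let $\Delta c$ and $\Delta\omega$ be increments over $[s',s]$, and let $\operatorname{osc}\omega$ be the oscillation there.

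- (a) If $\tilde Y$ has the same schedule and is driven by $\tilde\omega$, then $|Y(s)-\tilde Y(s)|\le|Y_0-\tilde Y_0|+2\sup_{[0,s]}|\omega-\tilde\omega|$.
- (b) $|Y(s)-Y(s')-\Delta\omega|\le\Delta c$.
- (c) $|Y(s)|\le(|Y(s')|-\Delta c)_++\sqrt{s-s'}+\operatorname{osc}\omega$.

*Proof.* For (a), integrate from the last time at which $Y=\tilde Y$, or from $0$ if there is none, and use that $b(\cdot,\tau)$ is nondecreasing. Part (b) follows from $|b|\le1/\tau$.

For (c), let $a=\sqrt{s-s'}/2$. By symmetry it suffices to treat $Y(s)>a$. For $u\ge a$,
$$b(u,\tau)\ge\min\{a/\tau^2,1/\tau\}\ge1/\tau-1/(4a).$$
Integrate from the last time in $[s',s]$ at which $Y\le a$, or from $s'$ if there is none. This gives $Y(s)\le\max\{a,|Y(s')|-\Delta c\}+a+\operatorname{osc}\omega$. ∎

**Fact 2 (Comparison).** Let $Y,\tilde Y$ solve (2) with deterministic schedules $\tau\le\tilde\tau$ on $[0,s)$, and let $|Y_0|\le|\tilde Y_0|$. Then $|Y(s)|$ is stochastically smaller than $|\tilde Y(s)|$.

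*Proof.* By Tanaka's formula, $|Y|$ is a diffusion reflected at zero with Lipschitz drift $-b(\cdot,\tau)$. Such equations have unique strong solutions, so we can realize $|Y|$ and $|\tilde Y|$ as processes $X,\tilde X$ with the same driving noise. While $X>\tilde X$, the process $X$ is not reflected and $b(X,\tau)\ge b(\tilde X,\tilde\tau)$. Hence $X-\tilde X$ cannot increase while positive. ∎

**Fact 3.** If $\Phi_1,\dots,\Phi_n$ are $L$-Lipschitz on $C[0,A]$, then $\operatorname{Var}\big(\frac1n\sum_i\Phi_i(w_i)\big)\le2\theta AL^2/n$.

*Proof.* Shifting $W$ by a path $g$ changes the average by at most
$$\frac{L\sqrt\theta}{n}\sum_i\sup_{[0,A]}|\langle a_i,g\rangle|\le L\sqrt{\theta A\|K\|_{\rm op}/n}\;\|\dot g\|_{L^2}.$$
Apply the Gaussian Poincaré inequality. ∎

## B Proofs

### B.1 Proof of Lemma 1

**1. Representation.** Let $b^t=(b(r_i^t,\tau_t))_i$ and $\mathbf w=(w_i)_i$. Then
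$$r^{t+1}=r^t-\Delta s_tKb^t-N^t+\mathbf w(s_{t+1})-\mathbf w(s_t).$$
The sampling error $N^t$ is a sum of $B$ conditionally independent centered vectors of norm at most $4\gamma\tau_t/B$. Therefore
$$\mathbb E_t\|N^t\|^4\le C(\gamma^2\tau_t^2/B)^2\le C(\kappa n\Delta s_t)^2,\qquad\|\Delta s_tb^t\|\le\sqrt n\,\Delta c_t.$$
For $s=s_t+\vartheta\Delta s_t$ with $\vartheta\in[0,1]$, define
$$r(s)=r^t-\vartheta(\Delta s_tKb^t+N^t)+\mathbf w(s)-\mathbf w(s_t).$$
Since $\Delta c_t=\sqrt{\eta\Delta s_t}$,
$$
\mathbb E_t\|r(s)-r^t\|^4\le Cn^2\Delta s_t^2 . \tag{5}
$$
The path $r_i(\cdot)$ solves (2) with driver $w_i+e_i$, where $e(0)=0$ and
$$e(s)-e(s_t)=-\vartheta\Delta s_t(K-I)b^t-\vartheta N^t+\int_{s_t}^s\big(b(r(u),\tau_t)-b^t\big)du .$$

Let $\bar e_i$ be the supremum of $|e_i|$ over the steps with $t+1\in\mathcal T_A$. This condition is known at time $t$. We bound the contributions of the three terms to $\mathbb E\frac1n\sum_i\bar e_i$.

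- The first contributes at most $\kappa\Delta c_t$ per step.
- The second contributes at most $C\sqrt{\kappa A}$ in total, by Doob's inequality.
- The third contributes at most $C\Delta s_t^{3/2}/\tau_t^2=C\sqrt\eta\,\Delta c_t$ per step. Here we use (5) and that $b(\cdot,\tau)$ is $\tau^{-2}$-Lipschitz.

Thus
$$
\mathbb E\,\frac1n\sum_i\bar e_i\le CA\sqrt\kappa . \tag{6}
$$

**2. A uniform law of large numbers.** Let $\mathcal C$ be the class of $(2/\beta)$-Lipschitz functions $\Phi(Y_0,\omega)\in[0,1]$ that vanish when $|Y_0|>2A+1+\sup_{[0,A]}|\omega|$. We claim that
$$
\mathbb E\sup_{\Phi\in\mathcal C}\Big|\frac1n\sum_{i\in S}\big(\Phi(r_i^0,w_i)-\mathbb E\Phi(r_i^0,w_i)\big)\Big|=o(1). \tag{7}
$$
Given $\beta'>0$, take a compact set $\mathcal K$ of paths with $\mathbb P(w_i\notin\mathcal K)\le\beta'$. On $\mathbb R\times\mathcal K$, all members of $\mathcal C$ are supported in one compact set. By Arzelà–Ascoli, $\mathcal C$ has a finite $\beta'$-net for the supremum norm on $\mathbb R\times\mathcal K$. Passing to the net costs at most $4\beta'$ in (7), and the maximum over the net has expectation $o(1)$ by Fact 3. Since $\beta'$ is arbitrary, the claim follows.

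**3. Conclusion.** Take a $(1/\beta)$-Lipschitz $\phi$ with $\mathbf 1_{[-v,v]}\le\phi\le\mathbf 1_{[-v-\beta,v+\beta]}$. By Fact 1(a,b), the map $(Y_0,\omega)\mapsto\phi(Y(s))$ belongs to $\mathcal C$ for *every* schedule with $s,c(s)\le A$. Hence (7) applies to the realized schedule, even though it depends on the noise. Replacing $w_i$ by $w_i+e_i$ changes the empirical average by at most $\frac{2}{\beta n}\sum_i\bar e_i$. Now use (6), (7) and Markov's inequality. ∎

### B.2 Proof of Lemma 2

Let $\delta=(\mu'-\mu)/2$ and $\mu_1=\mu+\delta$. Fix any $S$ with $|S|=\lceil\mu'n\rceil$, and put $\Psi_t=\frac1n\sum_{i\in S}|r_i^t|$. Let $q$ be the $\lceil\mu_1n\rceil$-th smallest $|r_i^0|$ with $i\in S$. We construct a constant $A$ and a stopping time $T\ge1$, possibly infinite, such that
$$
c_T\le Aq,\qquad s_T\le Aq^2,\qquad\mathbb E[\Psi_T;\,T<\infty]\le\Psi_0-\delta q/2 . \tag{8}
$$
Rescale so that $q=1$. Then $\tau_0\le1$. At least $\mu_1n$ members of $S$ have $|r_i^0|\le1$, and at least $\delta n$ have $|r_i^0|\ge1$. In particular,
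$$
\frac1n\sum_{i\in S}(|r_i^0|-1)_+\le\Psi_0-\delta. \tag{9}
$$

**1. An upper barrier.** Since $\mu_1\Pi(1)>p$, there is $\iota\in(0,1/3)$ with $\mu_1(\Pi(1-2\iota)-2\iota)\ge p+2\iota$. Take $H\ge2$ with $\Pi(1/H)\le\iota$. For a large $D$, to be chosen later, set
$$
\ell=\frac1{2D^2},\qquad\lambda=\frac{2\theta\iota^2}{\log(H/\ell)\int u^2d\Pi},\qquad\bar\tau(s)^2=\max\{H^2-2\lambda s,\ell^2\},
$$
and $L=H^2/(2\lambda)+1=O(\log D)$.

Let $\bar Y$ solve (2) with schedule $\bar\tau$ and $\bar Y_0/H\sim\Pi$. In the time variable $\int ds/\bar\tau^2$, the process $U=\bar Y/\bar\tau$ has diffusion coefficient $\sqrt\theta$. Its drift is $-\psi(U)+\lambda U$ up to time $\lambda^{-1}\log(H/\ell)$, and $-\psi(U)$ afterwards.

By Girsanov's theorem, the relative entropy of the stationary process with drift $-\psi$ with respect to $U$ is at most
$$\frac{\lambda^2}{2\theta}\cdot\frac{\log(H/\ell)}{\lambda}\int u^2d\Pi=\iota^2 .$$
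By Pinsker's inequality, every marginal of $U$ is within $\iota$ of $\Pi$ in total variation. Also $\mathbb P(|\bar Y_0|<1)\le\iota$. Hence, if $|Y_0|\le1$ and $\tau\le\bar\tau$ on $[0,s)$, Fact 2 gives
$$
\mathbb P\big(|Y(s)|\le(1-2\iota)\bar\tau(s)\big)\ge\Pi(1-2\iota)-2\iota . \tag{10}
$$

**2. The stopping time.** Call $t$ *successful* if some $u<t$ has $c_t-c_u\ge D$ and $s_t-s_u\le1/D$. Let $T$ be the first $t$ that is successful, or has $\tau_t>H$, or has $s_t\ge L$. For small $\kappa$, all steps before $T$ have $\Delta s_t,\Delta c_t\le1/(2D)$.

Split $[0,L)$ into $\lceil LD\rceil$ intervals of length at most $1/D$. The steps before $T$ that start in one interval add at most $D+1$ to $c$. Thus $T\in\mathcal T_A$ for $A=H+(D+1)\lceil LD\rceil$. Let $G$ be the event of Lemma 1 with this $A$ and $\beta=\iota\ell/6$.

Suppose $t\le T$ is finite and $\tau_u\le(1-\iota/2)\bar\tau(s_u)$ for all $u<t$. During step $u$, the function $\bar\tau^2$ falls by at most $2\lambda\eta\tau_u^2$. So $\tau\le\bar\tau$ on $[0,s_t)$ for small $\kappa$. On $G$, (10) then yields
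$$
\widehat F_t^S\big((1-\iota)\bar\tau(s_t)\big)\ge p+\iota . \tag{11}
$$
Assumption 2 gives $\tau_t\le(1-\iota)\bar\tau(s_t)$. By induction, on $G$ the barrier holds through time $T$.

On $G$, a finite $T$ is therefore successful. Indeed, $\tau_T>H$ is impossible. If $s_T\ge L$, choose $u$ with $s_T-s_u\in[1/(2D),1/D]$. On $[s_u,s_T)$ we have $\tau\le\ell$, so $c_T-c_u\ge D$.

**3. Descent.** Let $O_i=\sqrt{L+1}+\operatorname{osc}_{[0,L+1]}w_i$. Let $M_i$ be the largest oscillation of $w_i$ over a subinterval of $[0,L+1]$ of length $1/D$.

Fact 1(c) gives $|r_i^t|\le|r_i^0|+O_i+2\bar e_i$ for finite $t\le T$. On $G$, apply it once more over the successful window. Whenever $T<\infty$, we obtain $|r_i^T|\le(|r_i^0|-1)_++X_i$, where
$$
X_i=(O_i+1-D)_++D^{-1/2}+M_i+4\bar e_i+(1+O_i)\mathbf 1_{G^c}.
$$
Brownian maximal inequalities give $\mathbb EO_i^2\le C(L+1)$ and $\mathbb EM_i^4\le C(L+1)/D$. Since $L=O(\log D)$, the expectations of the first three terms vanish as $D\to\infty$. For fixed $D$, the last two terms have expectation $o(1)$ on average over $i$, by (6) and Cauchy–Schwarz. Choose $D$, and then $\kappa$, so that $\frac1n\sum_i\mathbb EX_i\le\delta/4$. With (9), this proves (8).

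**4. Iteration.** Let $S$ index the $\lceil\mu'n\rceil$ smallest initial residuals. Restart the construction at each finite stopping time, keeping $S$ fixed. Let $q_1,q_2,\dots$ be the successive values of $q$, set to zero after an infinite epoch. Telescoping (8) gives $\mathbb E\sum_jq_j\le2\Psi_0/\delta$. Finally, $c_\infty\le A\sum_jq_j$ and $\sqrt{s_\infty}\le\sqrt A\sum_jq_j$. ∎

### B.3 Proof of Lemma 3

Rescale so that $R_0=1$. Note that $\tau_t\ge R_t$ and $|R_t-R_u|\le\|r^t-r^u\|_1/k$. Let $T_S$ be the first time at which some $i\notin S$ has $|r_i^t|\le\tau_t$.

**1. Short times.** Choose $s_*\in(0,1/32]$ with $3s_*+2\sqrt{\theta s_*}\le p/4$. We claim that, with probability $1-o(1)$,
$$
R_t\ge1/2\quad\text{whenever }s_t\le s_* . \tag{12}
$$
We have $\mathbb E\sup_{[0,s_*]}|w_i|=\sqrt{\pi\theta s_*/2}$. By Fact 3 and (6) with $A=1$, with probability $1-o(1)$,
$$\frac1n\sum_i\sup_{[0,s_*]}|w_i|\le2\sqrt{\theta s_*},\qquad\frac1n\sum_i\bar e_i\le s_*.$$
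If $s_t\le s_*$ and $R_u\ge1/2$ for all $u<t$, then $c_t\le2s_*$. Fact 1(b) gives $\|r^t-r^0\|_1\le pn/4\le k/2$. This proves (12) by induction.

**2. A lower barrier.** Let $\Pi_\lambda$ have density proportional to $e^{-(2h(u)+\lambda u^2)/\theta}$. Since $\mu_0\Pi(1)<p$, we can choose $\iota\in(0,1/3)$, and then any sufficiently small $\lambda\in(0,1)$, so that
$$\mu_0(\Pi_\lambda(1+2\iota)+\iota)\le p-3\iota.$$
For $\ell\le1/4$, let $\underline\tau(s)=\sqrt{\ell^2+2\lambda s}$. Then $(1+\iota)\underline\tau(s_*)\le1/2$.

Let $\underline Y$ solve (2) from zero with this schedule. In the time variable $\int ds/\underline\tau^2$, the process $U=\underline Y/\underline\tau$ has drift $-\psi(U)-\lambda U$. Two copies with the same noise contract at rate $\lambda$, so $U$ converges in law to $\Pi_\lambda$. Moreover, $\int_0^{s_*}ds/\underline\tau^2\to\infty$ as $\ell\to0$. We can therefore fix $\ell$ so that
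$$\mathbb P\big(|\underline Y(s)|\le(1+2\iota)\underline\tau(s)\big)\le\Pi_\lambda(1+2\iota)+\iota\qquad\text{for all }s\ge s_* .$$

Let $L\ge1$ be large. Let $G$ be the intersection of (12) with the event of Lemma 1 for $A=2L/\ell+2\underline\tau(2L)$ and $\beta=\iota\ell/6$.

Suppose $s_*<s_t\le2L$ and $\tau_u\ge(1+\iota/2)\underline\tau(s_u)$ for all $u<t$. During step $u$, the function $\underline\tau^2$ rises by $2\lambda\eta\tau_u^2$. So, for small $\kappa$, we have $\tau\ge\underline\tau$ on $[0,s_t)$, and hence $t\in\mathcal T_A$. On $G$, Fact 2 yields
$$
\widehat F_t^S\big((1+\iota)\underline\tau(s_t)\big)\le p-2\iota . \tag{13}
$$
If $t<T_S$, the $k$ smallest residuals belong to $S$. At least $\iota n$ of them exceed $(1+\iota)\underline\tau(s_t)$, so $\tau_t$ does too. Using (12) for the times with $s_t\le s_*$, induction shows that on $G$,
$$
R_t\ge\iota\,\underline\tau(s_t)\quad\text{for all }t<T_S\text{ with }s_t\le2L . \tag{14}
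$$

**3. Negative moments.** Let $a=\iota\ell$, and let $T$ be the first time with $s_t\ge L$ or $R_t<a$. Then $T\le L/(\eta a^2)+1$.

If $R_{t+1}\le v$, at least $k/2$ residuals lie in $[-2v,2v]$. The Gaussian density bound and Markov's inequality give
$$
\mathbb P_t(R_{t+1}\le v)\le Cv/\sqrt{\Delta s_t}. \tag{15}
$$
For $t<T$ and $v\le a/2$, (5) bounds the same probability by $C\Delta s_t^2$. If $\Delta s_t\le1$, take the geometric mean of these two bounds with weights $2/5$ and $3/5$. Otherwise use (15). In both cases,
$$\mathbb P_t(R_{t+1}\le v)\le C\min\{\Delta s_t,1\}\,v^{2/5}.$$
Summing over $t<T$ gives $\mathbb P(\min_{t\le T}R_t\le v)\le C(L+1)v^{2/5}$. Thus
$$
\mathbb E\max_{t\le T}R_t^{-1/3}\le C_L . \tag{16}
$$

**4. Growth.** We bound $\mathbb E[R_T^{-1/6};\,T<T_S]$ in three parts.

- On $G\cap\{s_T\le2L\}$, (14) forces $s_T\ge L$. This part is at most $(\iota\sqrt{2\lambda L})^{-1/6}$.
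- On $\{s_T>2L\}$, the last step has $\Delta s_t>L$. The event $\{T>t,\ s_{t+1}>2L\}$ is known at time $t$, so (15) bounds this part by $CL^{-1/12}$.
- On $G^c$, (16) and Cauchy–Schwarz give $o(1)$.

Choose $L$, and then $\kappa$, so that the total is at most $1/2$.

Restart repeatedly, at times $0=T_0<T_1<\cdots$. Then $\mathbb E[R_{T_j}^{-1/6};\,T_j<T_S]\le2^{-j}$. By (16),
$$\mathbb E\Big[\max_{T_j\le t\le T_{j+1}}R_t^{-1/6};\ T_S=\infty\Big]\le C2^{-j}.$$
By Markov's inequality and Borel–Cantelli, on $\{T_S=\infty\}$ we have $R_t\ge2^j$ throughout epoch $j$, for all large $j$. Each epoch has at most $C/\eta$ steps, and $\tau_t\ge R_t$. ∎

### B.4 Proof of Lemma 4

Rescale so that $v=1$. Choose $\zeta\in(0,1]$ with $\mathbb P(\sqrt\zeta+\operatorname{osc}_{[0,\zeta]}w>1/2)\le\iota$. Choose $M_1>\Gamma+1$ with $\mathbb P(|w(\Gamma^2+1)|>M_1-\Gamma-1)\le\iota$.

It suffices to prove the inequality conditionally on $Y(s'-\zeta)$, which we may take to be nonnegative. Put
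$$z=Y(s'-\zeta)-\big(c(s')-c(s'-\zeta)\big).$$
Let $\Delta w$ and $\operatorname{osc}w$ refer to $[s'-\zeta,\bar s]$, an interval whose length lies in $[\zeta,\Gamma^2+1]$. Fact 1(b) gives $Y(\bar s)\ge z-\Gamma+\Delta w$.

If $z\le0$, Fact 1(c) bounds the left side by $\iota$. If $z\ge M_1$, then $\mathbb P(Y(\bar s)\ge1)\ge1-\iota$, so the right side is at least one.

Suppose $0<z<M_1$. The event $\{\Delta w\ge\Gamma+1,\ \operatorname{osc}w\le\Gamma+2\}$ contains the tube of radius $1/8$ around the linear path from $0$ to $\Gamma+3/2$. By the Cameron–Martin formula, its probability is at least
$$q_0:=e^{-(\Gamma+2)^2/(2\theta\zeta)}\,\mathbb P\Big(\sup_{[0,\Gamma^2+1]}|w|\le1/8\Big)>0.$$
On this event, Fact 1(b,c) gives $1\le Y(\bar s)<M:=M_1+2\Gamma+4$. Again the right side is at least one. ∎

### B.5 Proof of Theorem 1

**Part (i)(a)** follows from Lemma 2.

**Part (i)(b).** Almost surely, $\tau_t\to0$ and $r^t\to r^\infty$. Hence, from some time on, every $i$ outside $\{i:r_i^\infty=0\}$ satisfies $|r_i^t|>\tau_t$. Apply Lemma 3 with $\mu_0=\mu-\epsilon$ to each deterministic set of size at most $\mu_0n$ and each deterministic starting time. There are countably many such pairs. If the zero set had size at most $\mu_0n$, we would obtain $\tau_t\to\infty$, a contradiction.

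**Part (ii).** Lemma 3 with $S=[n]$ gives $\tau_t\ge e^{2\alpha\eta t}$ eventually. By the Gaussian density bound, the probabilities of the events $\{\tau_t\ge e^{2\alpha\eta t},\ |r_i^{t+1}|<e^{\alpha\eta(t+1)}\}$ are summable in $t$. Borel–Cantelli gives the claim.

**Part (i)(c).** Rescale so that $R_0=1$. Let $\mu'=\mu+\epsilon/2$ and $Q_t=|r^t|_{(\lceil\mu'n\rceil)}$, so that $Q_0\le\Lambda$. Take $C_0$ from Lemma 2. Take $M,q_0$ from Lemma 4 with $\Gamma=8C_0/\epsilon+1$ and $\iota=\epsilon/8$. For $j\le J:=\lceil2/(q_0\iota)\rceil$, define
$$v_j=\sqrt{s_*/2}\;M^{1-j},\qquad T_j=\inf\{t:Q_t\le v_j\}.$$

**1. A likely event.** Call $j$ *good* if $T_j=\infty$ or
$$c_\infty-c_{T_j}+\sqrt{s_\infty-s_{T_j}}\le(\Gamma-1)v_j.$$
By Lemma 2 restarted at $T_j$, each $j$ is good with probability at least $1-\epsilon/8$. Thus, with probability at least $1-\epsilon/4$, at least half of the indices are good.

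Lemma 2 also gives a constant $A_0\ge1$ such that $c_\infty,s_\infty\le A_0$ with probability at least $1-\epsilon/4$. Choose $A\ge A_0$ with
$$\mathbb P\big(\Lambda+\sqrt{A_0}+\operatorname{osc}_{[0,A_0]}w\le A\big)\ge\mu/\mu'.$$
Intersect the two preceding events with (12) and with the event of Lemma 1 for this $A$, $S=[n]$ and $\beta=\min\{v_J/4,\epsilon/8,(\mu-p)/2\}$. The intersection has probability at least $1-\epsilon$ for small $\kappa$. We work on it and omit the superscript $S$.

Fact 1(c) gives $F_t(A)\ge\mu$ for all $t$. Hence $\widehat F_t(A+1)\ge k'/n$ and $\tau_t\le A+1$. All increments $\Delta s_t,\Delta c_t$ are therefore $o(1)$.

**2. Choosing a scale.** If some $T_j$ is infinite, then $Q_\infty\ge v_J$, and the claim holds with $\varrho=v_J/2$.

Otherwise, let $\bar{\mathbb P}$ be the average over $i$ of the laws of $|Y^i(s_\infty)|$. The intervals $[v_j,Mv_j)$ are disjoint, so some good $j$ satisfies
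$$\bar{\mathbb P}([v_j,Mv_j))\le2/J\le q_0\iota.$$
Since $Q_t\ge R_t$ and $v_j<1/2$, (12) gives $s_{T_j}>s_*$. Put $t=T_j-1$. Because the increments are $o(1)$, the hypotheses of Lemma 4 hold with $s'=s_t$, $\bar s=s_\infty$ and $v=v_j$. Also $Q_t>v_j$, so Lemma 1 gives
$$
F_t(v_j/2)\le\mu'+\beta . \tag{17}
$$
Average Lemma 4 over the starting points $r_i^0$. We obtain
$$1-\mu'-\beta\le\bar{\mathbb P}([v_j,\infty))+2\iota.$$
A final use of Lemma 1 yields $\widehat F_\infty(v_j/2)\le\mu'+2\iota+2\beta\le\mu+\epsilon$. The claim again holds with $\varrho=v_J/2$. ∎

### B.6 Proof of Theorem 2

Lemmas 1 and 4 do not depend on the threshold rule. We replace each use of Assumption 2 in the other proofs. Throughout, $R_t:=\tau_t$.

**1. Motion of the threshold.** Let $P_t$ be the fraction of all examples with $|r_i^t|\le\tau_t$. Expanding (4) gives
$$
\mathbb E_t[\tau_{t+1}-\tau_t]=-\nu(P_t-p)\Delta c_t+O(\eta\Delta c_t),\qquad\mathbb E_t(\tau_{t+1}-\tau_t)^2=O(\eta\Delta s_t). \tag{18}
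$$
By Doob's inequality, with probability $1-o(1)$, all finite $u\le t$ in $\mathcal T_A$ satisfy
$$
\Big|\tau_t-\tau_u+\nu\sum_{j=u}^{t-1}(P_j-p)\Delta c_j\Big|\le\beta . \tag{19}
$$
We add (19) to the event of Lemma 1 wherever that event is used. In each application $\tau_0\le1$ after rescaling. Thus $\tau_t\le2+\nu A$ on $\mathcal T_A$, and the increments of both clocks are $o(1)$ there. Absorbing the term $j=u$, we obtain
$$
\begin{aligned}
P_j\ge p+\iota\ \text{ for }u<j<t\quad&\Longrightarrow\quad\tau_t\le\tau_u-\nu\iota(c_t-c_u)+2\beta,\\
P_j\le p-\iota\ \text{ for }u<j<t\quad&\Longrightarrow\quad\tau_t\ge\tau_u+\nu\iota(c_t-c_u)-2\beta .
\end{aligned}\tag{20}
$$

**2. Collapse.** In B.2, replace $q$ by $\max\{q,\tau_0\}$ and add $\tau_t$ to $\Psi_t$. After rescaling, either $\tau_0=1$ or at least $\delta n$ members of $S$ have $|r_i^0|\ge1$. So (9) still holds. Take $D$ large enough that $\lambda\le\nu\iota$.

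To close the barrier induction at time $t$, let $u\le t$ be the last time with $\tau_u\le(1-\iota)\bar\tau(s_u)$. Time $0$ has this property. By (11), $P_j\ge p+\iota$ for $u<j<t$. Moreover, since $\tau\le\bar\tau$ before $s_t$,
$$\bar\tau(s_u)-\bar\tau(s_t)\le\lambda\int_{s_u}^{s_t}\frac{ds}{\bar\tau}\le\lambda(c_t-c_u).$$
Then (20) gives $\tau_t\le(1-\iota)\bar\tau(s_t)+2\beta\le(1-\iota/2)\bar\tau(s_t)$, as required.

It remains to show that $\mathbb E[\tau_T;\,T<\infty]\le\delta/4$. On $G$, take a final part of the successful window over which $c$ increases by an amount in $[D^{-1/2},2D^{-1/2}]$. Over this part, $\sum_j\tau_j\Delta c_j=\sum_j\Delta s_j\le1/D$, so some $\tau_j\le D^{-1/2}$. By (19),
$$\tau_T\le(1+2\nu)D^{-1/2}+\beta,$$
which is at most $\delta/8$ for large $D$. In general, $\tau_T\le H+\max_{j<T}|\tau_{j+1}-\tau_j|$, and this has bounded second moment by (18). So $G^c$ contributes $o(1)$. This proves (8), and hence Lemma 2 with $\max\{\tau_0,|r^0|_{(\lceil\mu'n\rceil)}\}$ on the right.

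**3. Expansion.** In B.3, also require $s_*\le1/(8\nu)$ and $4\lambda\le\nu\iota$. Statement (12) follows by the same induction, since $c_t\le2s_*$ and (19) give $\tau_t\ge1-2\nu s_*-\beta\ge1/2$.

To close the barrier induction at $t<T_S$, let $u\le t$ be the last time with $\tau_u\ge(1+\iota)\underline\tau(s_u)$. For $u<j<t$, (12) forces $s_j>s_*$, and then (13) gives $P_j\le p-2\iota$. These times also have $\tau_j\le2\underline\tau(s_j)$, so
$$\underline\tau(s_t)-\underline\tau(s_u)\le\sum_{j=u}^{t-1}\frac{\lambda\Delta s_j}{\underline\tau(s_j)}\le2\lambda(c_t-c_u)+o(1).$$
By (20), $\tau_t\ge(1+\iota)\underline\tau(s_t)-3\beta\ge(1+\iota/2)\underline\tau(s_t)$. This proves (14).

An epoch has at most $L/(\eta a^2)+1$ steps. Over that many steps, $\log\tau_t$ is a bounded process plus a Gaussian random walk of bounded total variance. This gives (16). On $G\cap\{T<T_S\}$ we have $T-1\in\mathcal T_A$, so the last increment is $o(1)$ and the case $s_T>2L$ does not occur. The rest of B.3 is unchanged. Parts (i)(a), (i)(b) and (ii) follow as in B.5.

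**4. The upper bound on the fitted fraction.** In B.5, let $Q_t=\max\{\tau_t,|r^t|_{(\lceil\mu'n\rceil)}\}$. The increments are $o(1)$ by Step 1. The case $T_j=\infty$ is unchanged, because $\tau_t\to0$. Only (17) needs a new argument, and only when $\tau_t>v_j$ at $t=T_j-1$.

Let $\zeta=\min\{1,1/(32\nu)\}$. We claim that $\tau_u\ge v_j/2$ for all $u\le t$ with $s_t-s_u\le2\zeta v_j^2$. If this holds for the times in $(u,t]$, then $c_t-c_u\le4\zeta v_j+o(1)$. By (19),
$$\tau_u\ge v_j-v_j/8-\beta-o(1)\ge v_j/2.$$
The claim follows by backward induction. The schedule is therefore at least $v_j/2$ on $[s_t-\zeta v_j^2,s_t]$.

Let $Y^*$ be the value at time $\zeta$ of (2), started at zero with constant schedule $1/2$. By Fact 2, each $|Y^i(s_t)|$ stochastically dominates $v_j|Y^*|$. By Girsanov's theorem, $Y^*$ has a density. Hence there is $\chi\in(0,1]$, depending only on $(p,\theta,\nu)$, with $\mathbb P(|Y^*|\le\chi/2)\le\mu$.

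Whichever term attains $Q_t$, we conclude that $F_t(\chi v_j/2)\le\mu'+\beta$. Now run B.5 with the same definition of good indices, but apply Lemma 4 at level $\chi v_j$ with parameter $\Gamma/\chi$. Use the disjoint intervals $[\chi v_j,M\chi v_j)$ and take $\beta\le\chi v_J/4$. This proves (i)(c) with $\varrho=\chi v_J/2$. ∎
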